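\documentclass{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Crowds and rough sinks]{How rough can the sink of a crowd be?\\ Thresholds for existence and for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

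\begin{abstract}
In the optimal visiting model of Bagagiolo, Festa and Marzufero, a crowd follows a bounded field, Lipschitz in space and depending continuously on the crowd itself, until it reaches a sink. We ask how rough the sink can be, among sinks whose boundary is compact and locally a graph. For integrable, compactly supported initial densities, a solution exists if the graph is $1/2$-H\"older in space and continuous in time. No smaller exponent suffices for fixed sinks in dimension $d\ge3$, or for moving sinks in dimension $d\ge2$. For fixed sinks in the plane, continuity of the graph is enough. If moreover the density is bounded and the field is a Lipschitz function of the past of the crowd, uniqueness holds for all sinks with a given concave modulus of continuity $\omega$ if and only if $\int_0^1dr/\omega(r)=\infty$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a crowd of agents who are removed as soon as they touch a given region, the \emph{sink}. Bagagiolo, Festa and Marzufero \cite{BFM} use this evolution to describe one level of an optimal visiting problem: the sink is the set where an agent declares a target visited and changes its label. The agent starting from $x\in\R^d$ follows
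\[
y'(t)=b(\mu,y(t),t),\qquad y(0)=x,
\]
up to its arrival time $t_x$ at the sink, and $\mu(t)$ is the distribution of the agents who have not yet arrived. In \cite[\S4.2]{BFM} a solution is obtained for a fixed sink with $C^1$ boundary, assuming that $x\mapsto t_x$ is Lipschitz continuous.

In that model the sink is ultimately the stopping set of an optimal control problem, so its regularity cannot be chosen. Even for a totally controllable dynamics it can be arbitrarily bad (Remark \ref{rem:stop}). We therefore ask how rough the sink can be before the evolution ceases to exist, or to be unique.

A toy example shows where the difficulty lies. Take the unit disc of $\R^2$ as the sink, and $b=(1,0)$. The arrival time $t_x=-x_1-\sqrt{1-x_2^2}$ is not Lipschitz continuous. Still, the absorbed mass changes little when $b$ is perturbed, because the agents who touch the disc without entering it lie on two lines. Suppose instead that such \emph{grazing} agents had positive mass. An arbitrarily small perturbation could then save them all, and a field which steers the crowd away as soon as some mass is lost would admit no evolution at all. A rough sink can have uncountably many thin spikes, so it is not clear when this can happen.

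We consider sinks whose boundary is compact and locally the graph of a continuous function, bounded continuous fields which are uniformly Lipschitz in space, and integrable initial densities with compact support. The answer has three parts.
\begin{itemize}
\item If the graph is $1/2$-H\"older in space, the grazing agents form a null set and a solution exists. The sink may move, with mere continuity in time. For a fixed sink in the plane the H\"older condition can be dropped (Theorems \ref{thm:graze} and \ref{thm:exist}).
\item There is a sink which is $\alpha$-H\"older for every $\alpha<1/2$, is grazed by a set of positive measure, and admits no solution for suitable data. It can be taken fixed if $d\ge3$, and moving if $d=2$ (Theorems \ref{thm:counter} and \ref{thm:nonexist}).
\item Let the density be bounded and the field be a Lipschitz function of the past of $\mu$. Then uniqueness holds for all sinks with concave modulus of continuity $\omega$ exactly when $\int_0^1dr/\omega(r)=\infty$ (Theorems \ref{thm:unique} and \ref{thm:nonunique}). So a log-Lipschitz boundary suffices, while no H\"older exponent below $1$ does.
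\end{itemize}
Nothing is assumed about the arrival time or about transversality.

The closest earlier work on grazing is by Boarotto, Caravenna, Rossi and Vittone \cite{BCRV}, who extend a lemma of \cite{DMR} on the interior cone condition. They prove that the region swept by a set $S$ under a Lipschitz flow has negligible boundary, provided that $\partial S$ is negligible and $S$ has positive upper density at $\cH^{d-1}$-almost every boundary point. They also give a counterexample made of infinitely many discs. We use their observation that only boundary points of zero density matter. For a H\"older set these points can have positive $\cH^{d-1}$ measure (Remark \ref{rem:BCRV}), and our main task is to bound the mass that touches them.

For nonlocal crowd models with absorption at the boundary, well-posedness was proved by Colombo and Rossi \cite{CR} in $C^2$ domains, with $C^2$ velocities and bounded $BV$ data. The Osgood condition is well known as a hypothesis on the \emph{velocity} of a continuity equation \cite{AB,CK}. Here the velocity is Lipschitz and the condition falls on the boundary. A different threshold caused by grazing, namely $C^{1,1/2}$ for kinetic trace estimates, was recently found in \cite{NV}.

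Section \ref{s:setting} fixes the setting. Section \ref{s:exist} studies the grazing agents and proves existence. Section \ref{s:counter} contains the construction below the exponent $1/2$, and Section \ref{s:unique} treats uniqueness.

\section{The continuity equation with a rough sink}\label{s:setting}

\subsection{Fields and sinks}
Throughout, $d\ge2$, $T>0$, $|E|$ is the Lebesgue measure of $E$, and $\e_1,\dots,\e_d$ are the coordinate vectors. A \emph{field} is a continuous map $b:\R^d\times[0,T]\to\R^d$ which is bounded by $M$ and $L$-Lipschitz in $x$, with $L\ge1$. Let $\Phi_t$ be its flow from time $0$. The maps $\Phi_t$ and $\Phi_t^{-1}$ are $e^{LT}$-Lipschitz, so they preserve null sets and density points. By Gronwall's lemma, for $s\le t$,
\begin{equation}\label{eq:rel}
\big|(\Phi_tx-\Phi_ty)-(\Phi_sx-\Phi_sy)\big|\le\big(e^{L(t-s)}-1\big)\,|\Phi_sx-\Phi_sy|.
\end{equation}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ which vanishes exactly at $0$.

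\begin{definition}\label{def:sink}
A \emph{sink} is a closed set $\cS\subset\R^d\times[0,T]$ with compact boundary, where interior and boundary are relative to $\R^d\times[0,T]$, with the following property. Each point of $\partial\cS$ has a neighbourhood, called a \emph{chart}, in which $\cS$ coincides with $\{g\le0\}$, where
\[
g(x,t)=x_d-f(x',t)
\]
in suitable orthonormal coordinates $x=(x',x_d)$, and $f$ is continuous on $\R^{d-1}\times[0,T]$. The sink is \emph{of class $C^\omega$} if the charts can be chosen so that
\begin{equation}\label{eq:mod}
|f(x',t)-f(y',t)|\le C\omega(|x'-y'|).
\end{equation}
We write $C^{0,\alpha}$ when $\omega(r)=r^\alpha$. The sink is \emph{fixed} if $\cS=S\times[0,T]$, and then we take $f$ independent of $t$.
\end{definition}

Finitely many charts cover $\partial\cS$, and every time section of $\partial\cS$ is a null set. We put
\[
t_x=\min\{t:(\Phi_tx,t)\in\cS\},\qquad \cB(t)=\{x:t_x\le t\},
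\]
with $\min\emptyset=+\infty$. An \emph{initial density} is a nonnegative $m_0\in L^1(\R^d)$ with compact support which vanishes a.e.\ on $\cB(0)$. We identify it with the measure $m_0\,dx$. As in \cite{BFM}, the crowd at time $t$ is
\begin{equation}\label{eq:push}
\tilde\mu(t)=\Phi_t\#\big(m_0\mathbf 1_{\R^d\setminus\cB(t)}\big).
\end{equation}
It solves $\partial_t\tilde\mu+\operatorname{div}(\tilde\mu b)=-\nu$, where $\nu$ is the image of $m_0\mathbf 1_{\cB(T)}$ under $x\mapsto(\Phi_{t_x}x,t_x)$.

\begin{remark}\label{rem:stop}
Every pair $(b,\cS)$ comes from an optimal stopping problem with dynamics $y'=a$, $|a|\le M+1$. Take the running cost $|a-b(y,t)|^2/2$ and the stopping cost $(T-t)\min\{1,\dist((y,t),\cS)\}$. The value function is zero, $b$ is the optimal feedback, and before time $T$ the stopping set is $\cS$.
\end{remark}

\subsection{Fields depending on the measure}
Let $\cG$ be the set of nonnegative measures on $\R^d$ with mass at most $\|m_0\|_1$, endowed with the distance
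\[
\cW(\mu,\mu')=\sup\Big\{\int\varphi\,d(\mu-\mu'):\ \|\varphi\|_\infty\le1,\ \Lip(\varphi)\le1\Big\},
\]
and let $\cX=C^0([0,T],\cG)$. For $b:\cX\times\R^d\times[0,T]\to\R^d$ we consider two hypotheses, the first of which is that of \cite[\S4.2]{BFM}.
\begin{itemize}
\item[(H1)] $b$ is continuous, bounded by $M$, and $L$-Lipschitz in $x$.
\item[(H2)] $|b(\mu,x,t)-b(\hat\mu,x,t)|\le\Lambda\max_{s\le t}\cW(\mu(s),\hat\mu(s))$ for a constant $\Lambda$.
\end{itemize}
Let $\psi(\mu)$ be the curve \eqref{eq:push} generated by the field $b(\mu,\cdot,\cdot)$. Following \cite{BFM}, a \emph{solution} is a curve $\mu\in\cX$ with $\psi(\mu)=\mu$.

Our examples share two ingredients. First, their fields depend on $\mu$ only through the lost mass
\[
q_\mu(t)=\|m_0\|_1-\mu(t)(\R^d),
\]
which is a $1$-Lipschitz function of $\mu(t)$. Second, their sinks are boxes with a rough lid. Given $f:\R^{d-1}\to[0,1]$ with modulus of continuity $C\omega$, set $F(x')=f(x')-\dist(x',[-3,3]^{d-1})$ and
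\begin{equation}\label{eq:box}
S_f=\big\{x:\ x'\in[-6,6]^{d-1},\ -2\le x_d\le\max\{F(x'),-1\}\big\}.
\end{equation}
The lid is flat near the lateral faces, so $S_f$ defines a fixed sink of class $C^\omega$. In the half-space $\{x_d>-1\}$ it coincides with $\{x_d\le F(x')\}$. Moreover $F\le f$, with equality on $[-3,3]^{d-1}$.

\section{Touching and entering the sink: existence}\label{s:exist}

\begin{definition}
A point $x$ is \emph{grazing} if there is a time $t$ such that $(\Phi_tx,t)\in\partial\cS$, and $(\Phi_sx,s)$ is not in the interior of $\cS$ for any $s\in[0,T]$ near $t$.
\end{definition}

We shall show that almost no point is grazing under either of the following hypotheses.
\begin{itemize}
\item[(A)] $\cS$ is of class $C^\omega$, with $\liminf_{r\to0}\omega(r)/\sqrt r<\infty$. This includes the class $C^{0,1/2}$.
\item[(B)] $d=2$ and $\cS$ is fixed.
\end{itemize}

\subsection{An estimate along vertical lines}
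Fix a field and the function $g$ of one chart, regarded as a function on all of $\R^d\times[0,T]$. For a closed interval $I\subset[0,T]$, let
\[
\gamma_I(x)=\min_{t\in I}g(\Phi_tx,t).
\]
For a sink of class $C^\omega$ we may replace $\omega(r)$ by $C\omega(r)+r$, which is comparable to it near $0$. In this section and in \S\ref{ss:osgood} we thus assume that $\omega(r)\ge r$ and that \eqref{eq:mod} holds with $C=1$ in all charts of a finite cover. The next lemma holds for every modulus.

\begin{lemma}\label{lem:line}
Let $\cS$ be of class $C^\omega$, let $\eps>0$, and let $I=[s,s']$ have length at most $\eps/(8L\omega(\eps))$. Then $\Phi_s(\{|\gamma_I|\le2\omega(\eps)\})$ meets every line parallel to $\e_d$ in a set of diameter at most $10\,\omega(\eps)$.
\end{lemma}

\begin{proof}
We have $\kappa:=e^{L|I|}-1\le2L|I|\le\eps/(4\omega(\eps))\le1/4$. Let $x,y\in\{|\gamma_I|\le2\omega(\eps)\}$ satisfy $\Phi_sx-\Phi_sy=\ell\e_d$ with $\ell>0$, and let $t\in I$ attain the minimum for $x$. By \eqref{eq:rel}, the vector $\Phi_tx-\Phi_ty$ is within $\kappa\ell$ of $\ell\e_d$. By concavity, $\omega(\kappa\ell)\le\omega(\eps)(1+\kappa\ell/\eps)\le\omega(\eps)+\ell/4$. Hence
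\[
4\omega(\eps)\ge g(\Phi_tx,t)-g(\Phi_ty,t)\ge(1-\kappa)\ell-\omega(\kappa\ell)\ge\frac\ell2-\omega(\eps).\qedhere
\]
\end{proof}

\subsection{The mass of the grazing agents}
Fix a nondegenerate closed interval $I$ and the closed set $G=\{\gamma_I=0\}$. For $A\subset\R^{d-1}\times I$, let $G(A)$ be the set of agents of $G$ who touch the graph over $A$:
\[
G(A)=\big\{x\in G:\ g(\Phi_tx,t)=0\text{ and }((\Phi_tx)',t)\in A\text{ for some }t\big\}.
\]
The graph may have infinite area. Nevertheless, the flux of grazing agents through a piece of it is bounded by the area of the projection of that piece.

\begin{lemma}\label{lem:flux}
Assume {\rm(A)} or {\rm(B)}. There is a constant $C$ such that, for all closed cubes $J\subset\R^{d-1}$ and closed intervals $I'\subset I$,
\[
|G(J\times I')|\le C\,|J|\,|I'|.
\]
\end{lemma}

\begin{proof}[Proof under {\rm(A)}]
There are $K>0$ and arbitrarily small $\eps$ with $\omega(\eps)\le K\sqrt\eps$. For such an $\eps$, put $\tau=\sqrt\eps/(8LK)$ and split $I'$ into at most $1+|I'|/\tau$ intervals $I_j=[s_j,s_{j+1}]$ of length at most $\tau$. If $x\in G$ touches the graph over $J\times I_j$, then $\gamma_{I_j}(x)=0$ and $(\Phi_{s_j}x)'$ lies in the closed $M\tau$-neighbourhood $J_\tau$ of $J$. Lemma \ref{lem:line} and Fubini's theorem give
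\[
|G(J\times I')|\le e^{dLT}\Big(1+\frac{|I'|}{\tau}\Big)\,10K\sqrt\eps\;|J_\tau|.
\]
As $\eps\to0$, the right-hand side tends to $80LK^2e^{dLT}|I'||J|$.
\end{proof}

\begin{proof}[Proof under {\rm(B)}]
Let $G^*\subset G$ be the Borel set of density points of $G$.

\emph{Step 1: the agents of $G^*$ touch the graph with vertical velocity.} Let $x\in G^*$ and $t\in I$, $t<\max I$. Suppose that $z=\Phi_tx$ lies on the graph of $f$ and that $v=b(z,t)$ has $v_1\ne0$. For small $r$, the points
\[
w=z-\lambda v-\kappa\e_2,\qquad\lambda,\kappa\in[r,2r],
\]
fill a parallelogram of area $|v_1|r^2$ within distance $(2M+2)r$ of $z$. Since $b$ is continuous, the trajectory through $w$ at time $t$ is at $w+\theta v+o(r)$ at time $t+\theta$, uniformly in $w$ and in $\theta\in[0,3r]$. Its first coordinate therefore equals $z_1$ for some $\theta=\lambda+o(r)$. At that moment its height is $z_2-\kappa+o(r)<f(z_1)$. So $w\notin\Phi_t(G)$, which is impossible because $z$ is a density point of $\Phi_t(G)$. Hence $b_1(z,t)=0$.

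\emph{Step 2: a rectifiable roof.} Let $J=[a_0,a_1]$ and let $a_*$ be a maximum point of $f$ on $J$. Define
\[
\bar f(a)=\max_{[a_0,a]}f\quad\text{for }a_0\le a\le a_*,\qquad\bar f(a)=\max_{[a,a_1]}f\quad\text{for }a_*\le a\le a_1.
\]
This function is continuous, $\bar f\ge f$ with equality at $a_0$ and $a_1$, and $\bar f$ is locally constant on $\{\bar f>f\}$. It is monotone on each side of $a_*$, so its graph has finite length. Let $\sigma=(\sigma_1,\sigma_2)$ parametrize this graph by arc length from left to right. Then $\sigma_1'\ge0$ and $\int\sigma_1'=|J|$.

Let $x\in G(J\times I')$ and $s=\min I'$. If $(\Phi_sx)_1\in J$, then $\Phi_sx$ lies in a fixed rectangle of area $|J|(2M|I'|+\osc_Jf)$. Otherwise, consider the last entrance of the trajectory into the strip $J\times\R$ before, or at, its contact with the graph over $J$. At the entrance it is on or above the graph of $\bar f$, because $x\in G$ and $\bar f=f$ at $a_0,a_1$. At the contact it is on or below that graph. Hence $x$ belongs to the image of the Lipschitz map
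\[
\Psi(u,t)=\Phi_t^{-1}(\sigma(u)),\qquad t\in I'.
\]

\emph{Step 3: the area formula.} If $\sigma$ is differentiable at $u$, then
\begin{align*}
|\Psi(u+h,t+k)-\Psi(u,t)|&\le e^{LT}\big|\sigma(u+h)-\Phi_{t+k}(\Psi(u,t))\big|\\
&=e^{LT}\big|h\sigma'(u)-k\,b(\sigma(u),t)\big|+o(|h|+|k|).
\end{align*}
Thus $|\det D\Psi|\le e^{2LT}|\sigma_1'b_2-\sigma_2'b_1|$ almost everywhere. Moreover $\sigma_2'b_1=0$ a.e.\ on $\Psi^{-1}(G^*)$. Indeed, if $\sigma(u)$ is on the graph of $f$ then $b_1=0$ by Step 1, and otherwise $\sigma_2'(u)=0$. By the area formula \cite{EG}, the image of $\Psi$ meets $G^*$ in a set of measure at most $e^{2LT}M|J||I'|$. Since $|G\setminus G^*|=0$, we obtain
\[
|G(J\times I')|\le e^{2LT}|J|\big(3M|I'|+\osc_Jf\big).
\]
We apply this to the intervals of finer and finer partitions of $J$ and sum. The oscillation term disappears in the limit, by uniform continuity.
\end{proof}

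The next fact is due to O'Malley \cite{OM}. We include a short proof.

\begin{lemma}\label{lem:max}
Let $f:\R^n\to\R$ be continuous. The points $a$ at which $\{f\ge f(a)\}$ has density zero form a null set.
\end{lemma}

\begin{proof}
Let $N_k$ be the Borel set of points $a$ such that $|Q\cap\{f\ge f(a)\}|\le|Q|/4$ for all dyadic cubes $Q\ni a$ of side at most $2^{-k}$. It suffices to show that $|N_k|=0$. For a dyadic cube $Q$ of side at most $2^{-k}$, symmetry gives
\[
|N_k\cap Q|^2\le2\,\big|\{(a,y)\in(N_k\cap Q)^2:f(y)\ge f(a)\}\big|\le\tfrac12|N_k\cap Q|\,|Q|.
\]
So $N_k$ has no density points.
\end{proof}

\begin{theorem}\label{thm:graze}
Assume {\rm(A)} or {\rm(B)}. For every field, the grazing points form a null set.
\end{theorem}

\begin{proof}
A grazing point belongs to $G=\{\gamma_I=0\}$ for one of finitely many charts and for some interval $I$ with endpoints in $T\mathbb Q$. So it is enough to prove that $|G|=0$.

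Let $N$ be the Borel set of $(a,t)\in\R^{d-1}\times I$ such that $\{f(\cdot,t)\ge f(a,t)\}$ has density zero at $a$. It is null by Lemma \ref{lem:max} and Fubini's theorem. We can cover it by countably many boxes $J\times I'$ of arbitrarily small total volume, so $|G(N)|=0$ by Lemma \ref{lem:flux}.

Now let $x$ be a density point of $G$, and choose $t\in I$ such that $z=\Phi_tx$ satisfies $g(z,t)=0$. Then $z$ is a density point of $\Phi_t(G)\subset\{g(\cdot,t)\ge0\}$. The set
\[
\{y':|y'-z'|<r,\ f(y',t)\ge f(z',t)\}\times\,]z_d-r,z_d[
\]
is contained in $\{g(\cdot,t)<0\}$, so it has measure $o(r^d)$. This means that $(z',t)\in N$. Hence almost every point of $G$ lies in $G(N)$.
\end{proof}

\begin{remark}\label{rem:BCRV}
Let $S$ define a fixed sink satisfying (A) or (B), and let $v$ be a bounded autonomous Lipschitz field. Theorem \ref{thm:graze} with $b=-v$ shows that the regions swept in time $T$ by $S$ and by its interior have negligible boundary, since their boundary points are grazing.

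This case is not covered by \cite[Theorem 1]{BCRV}. Let $\mathcal C$ be the ternary Cantor set and let $c$ be the Cantor function, extended by constants, which is H\"older of exponent $\log_32>1/2$. The function $f=c-\dist(\cdot,\mathcal C)^{1/2}$ is $1/2$-H\"older. If $p\in\mathcal C$, $|a-p|<r$ and $f(a)>f(p)-r$, then $\dist(a,\mathcal C)\le Cr^{2\log_32}=o(r)$, and such points $a$ have total length $o(r)$. So the subgraph of $f$ has density zero at every point $(p,c(p))$, $p\in\mathcal C$. These points project onto $[0,1]$ on the vertical axis, hence have positive $\cH^1$ measure.
\end{remark}

\subsection{Existence of a solution}
We follow the fixed point scheme of \cite[\S4.2]{BFM}, with Theorem \ref{thm:graze} providing the continuity of $\psi$.

\begin{theorem}\label{thm:exist}
Assume {\rm(H1)}, and {\rm(A)} or {\rm(B)}. For every initial density there is a solution.
\end{theorem}

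\begin{proof}
For any field with constants $M,L$ and for $s<t$,
\[
\cW(\tilde\mu(s),\tilde\mu(t))\le M\|m_0\|_1(t-s)+m_0(\{s<t_x\le t\}).
\]
If $s<t_x\le t$, then $\Phi_sx$ lies in $U_s(r)=\{z:\dist((z,s),\partial\cS)\le r\}$ with $r=(M+1)(t-s)$. We have $\sup_s|U_s(r)|\to0$ as $r\to0$. Indeed, if $s_n\to s$ and $r_n\to0$, then $U_{s_n}(r_n)\subset U_s(r_n+|s_n-s|)$, and the compact sets $U_s(r)$ decrease to a null set as $r\to0$.

Since $m_0\in L^1$, all the curves $\psi(\mu)$ have a common modulus of continuity. They are also supported in a common closed ball. Let $\cK\subset\cX$ consist of the curves with these two properties. It is convex, it is compact by the Ascoli--Arzel\`a theorem, and $\psi(\cX)\subset\cK$.

Let $\mu_n\to\mu$ in $\cK$, with flows $\Phi^n,\Phi$ and arrival times $t^n_x,t_x$. For every $x$,
\[
\sup_t|\Phi^n_tx-\Phi_tx|\le e^{LT}\int_0^T|b(\mu_n,\Phi_sx,s)-b(\mu,\Phi_sx,s)|\,ds\to0.
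\]
Fix $t$. By Theorem \ref{thm:graze}, almost every $x$ is not grazing for $\Phi$ and satisfies $(\Phi_tx,t)\notin\partial\cS$. Take such an $x$. If $t_x>t$, then $t_x^n>t$ for large $n$, since $\cS$ is closed. If $t_x\le t$, the trajectory is in the interior of $\cS$ at some time in $[0,t]$, so $t^n_x\le t$ for large $n$.

By dominated convergence, $\psi(\mu_n)(t)\to\psi(\mu)(t)$. By equicontinuity the convergence is uniform in $t$. So $\psi:\cK\to\cK$ is continuous, and Schauder's theorem gives a fixed point.
\end{proof}

\section{Below the exponent $1/2$: a crowd with no evolution}\label{s:counter}

\subsection{A family of curves}
We build a two-parameter family of plane curves, in which each curve has a point away from all the curves with a different second parameter. The construction is in the spirit of Nikodym's linearly accessible set \cite{Ni} and of Sawyer's use of digit expansions \cite{Sa}. What we need here is a nearly quadratic bound for the separation.

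Put $H_0=1$ and, for $k\ge1$,
\begin{gather*}
\eps_k=2^{-k-4},\qquad H_k=2^{-k^3},\qquad n_k=H_{k-1}/H_k,\\
\tau_k=H_k(\eps_1\cdots\eps_k)^2,\qquad w_k=\eps_k\tau_k^2.
\end{gather*}
Since $\sum\eps_k=1/16$, the compact sets
\begin{align*}
Y&=\{y\in[0,1]:\dist(y,w_k\Z)\ge3\eps_kw_k\text{ for all }k\ge1\},\\
Z&=\{h\in[0,1]:\dist(h,H_k\Z)\ge\eps_kH_k\text{ for all }k\ge1\}
\end{align*}
have positive measure. For $h\in Z$ let $i_k(h)=\lfloor h/H_k\rfloor$.

Choose $\beta\in C_c^\infty(]0,1[)$ with range $[0,1]$ and $|\beta'|\le4$. Choose $\chi_k\in C_c^\infty(]0,1[)$ with $0\le\chi_k\le1$, $\chi_k=1$ on $[\eps_k,1-\eps_k]$, and $|\chi_k^{(j)}|\le C\eps_k^{-j}$ for $j=1,2$. Define
\[
P_k(u,h)=w_k\sum_{\substack{i,j\in\Z\\ i\equiv j\ (\mathrm{mod}\ n_k)}}\beta\Big(\frac u{\tau_k}-j\Big)\chi_k\Big(\frac h{H_k}-i\Big),\qquad P=\sum_{k\ge1}P_k.
\]
The terms of $P_k$ have disjoint supports, so $0\le P_k\le w_k$ and $0\le P\le1$. Since $\tau_k\le\eps_kH_k$, the derivatives of $P_k$ up to order two are bounded by $Cw_k/\tau_k^2=C\eps_k$. Hence $P\in C^2(\R^2)$, with bounded first and second derivatives. For $h\in Z$ and $u/\tau_k\in[j,j+1]$,
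\begin{equation}\label{eq:Pk}
P_k(u,h)=\begin{cases}w_k\beta(u/\tau_k-j)&\text{if }j\equiv i_k(h)\pmod{n_k},\\0&\text{otherwise.}\end{cases}
\end{equation}
The curves are
\[
\Gamma_{y,h}=\{(u,y+P(u,h)):u\in\R\},\qquad(y,h)\in Y\times Z.
\]

\begin{lemma}\label{lem:curves}
There is $f:\R^2\to[0,1]$, H\"older continuous of every exponent $\alpha<1/2$, such that for all $(y,h)\in Y\times Z$ we have $f\le h$ on $\Gamma_{y,h}$, with equality at a point $p_{y,h}\in\Gamma_{y,h}\cap([0,1]\times[0,2])$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the point.} Fix $(y,h)$. Let $\Theta_k$ be the set of $u$ such that $u/\tau_k\in[j,j+1]$ for some $j\equiv i_k(h)\pmod{n_k}$, and
\[
\dist(y+P_k(u,h),w_k\Z)\le\eps_kw_k.
\]
This set has period $n_k\tau_k$. Since $\beta$ takes every value in $[0,1]$ and $|\beta'|\le4$, it contains a closed interval of length $\eps_k\tau_k/4$. So every interval of length $2n_k\tau_k$ contains such an interval of $\Theta_k$. Now $2n_1\tau_1\le1$ and
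\[
2n_{k+1}\tau_{k+1}=2\eps_{k+1}^2\tau_k\le\eps_k\tau_k/4.
\]
By nested intervals there is $\theta\in[0,1]\cap\bigcap_k\Theta_k$. We set $p_{y,h}=(\theta,y+P(\theta,h))$.

\emph{Step 2: separation.} Let $(\bar y,\bar h)\in Y\times Z$ with $\bar h\ne h$, and let $k\ge1$ be the first index with $i_k(\bar h)\ne i_k(h)$. Then $|h-\bar h|\le H_{k-1}$ and $0<|i_k(h)-i_k(\bar h)|<n_k$. By \eqref{eq:Pk},
\[
P_l(\theta,\bar h)=P_l(\theta,h)\quad\text{for }l<k,\qquad P_k(\theta,\bar h)=0.
\]
Also $\sum_{l>k}w_l\le2w_{k+1}\le\eps_kw_k$. Therefore $y+P(\theta,h)-P(\theta,\bar h)$ is within $2\eps_kw_k$ of $w_k\Z$. As $\bar y\in Y$, it follows that
\[
|y+P(\theta,h)-\bar y-P(\theta,\bar h)|\ge\eps_kw_k.
\]
The curves are uniformly Lipschitz graphs, so
\begin{equation}\label{eq:sep}
\dist(p_{y,h},\Gamma_{\bar y,\bar h})\ge\delta_k:=\frac{\eps_kw_k}{1+\|\partial_uP\|_\infty}.
\end{equation}

\emph{Step 3: the function.} Let $\rho(r)=\sup_{k\ge1}H_{k-1}\min\{1,r/\delta_k\}$, which is nondecreasing and subadditive. We have
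\[
\log_2H_{k-1}=-k^3+O(k^2),\qquad\log_2\delta_k=-2k^3+O(k^2).
\]
Hence $\rho(r)\le r^\alpha\sup_kH_{k-1}\delta_k^{-\alpha}=C_\alpha r^\alpha$, with $C_\alpha<\infty$ for $0<\alpha<1/2$. Define
\[
f(p)=\sup_{(y,h)\in Y\times Z}\big(h-\rho(|p-p_{y,h}|)\big)^+.
\]
Then $|f(p)-f(\bar p)|\le\rho(|p-\bar p|)$ and $f(p_{y,h})\ge h$. Finally, let $p\in\Gamma_{\bar y,\bar h}$. The terms with $h\le\bar h$ are at most $\bar h$. For $h>\bar h$, \eqref{eq:sep} gives $\rho(|p-p_{y,h}|)\ge H_{k-1}\ge h-\bar h$. So $f(p)\le\bar h$.
\end{proof}

\subsection{Grazing agents of positive mass and non-existence}

\begin{theorem}\label{thm:counter}
For every $d\ge2$ and $T>0$ there are a compact sink $\cS$, of class $C^{0,\alpha}$ for all $\alpha<1/2$, a divergence-free field $b_0$ of class $C^1$, and a compact set $E$ with $|E|>0$, such that every trajectory starting in $E$ meets $\cS$ and none meets its interior. If $d\ge3$, the sink can be taken fixed and $b_0$ autonomous.
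\end{theorem}

\begin{proof}
Let $d\ge3$. We regard the function of Lemma \ref{lem:curves} as a function on $\R^{d-1}$ depending only on $(x_1,x_2)$. Take the set $S_f$ of \eqref{eq:box} and
\[
b_0(x)=\e_1+\partial_uP(x_1,x_d)\,\e_2.
\]
Along a trajectory, $x_1$ grows at unit speed, while $y=x_2-P(x_1,x_d)$ and $x_3,\dots,x_d$ are constant. Suppose that
\begin{equation}\label{eq:E}
y\in Y,\qquad x_d\in Z,\qquad x_i\in[0,1]\quad\text{for }2<i<d.
\end{equation}
By Lemma \ref{lem:curves}, the trajectory stays in $\{x_d\ge\max\{F(x'),0\}\}$, and it lies on the graph of $F$ when $x_1$ equals some $\theta\in[0,1]$. Let $E$ be the compact set of points of $\cB(T)$ satisfying \eqref{eq:E}. For each value of $(y,x_3,\dots,x_d)$ allowed by \eqref{eq:E}, it contains the points with $x_1\in[\theta-T,\theta]$. By Fubini's theorem, $|E|\ge T|Y||Z|>0$.

For $d=2$ we take $S_f\subset\R^3$ and read its first coordinate as time:
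\[
\cS=\{(x,t)\in\R^2\times[0,T]:(t/T,x)\in S_f\},\qquad b_0(x,t)=T^{-1}\partial_uP(t/T,x_2)\,\e_1.
\]
Since $P(0,\cdot)=0$, the trajectory from $(y,h)$ is $(y+P(t/T,h),h)$. By Lemma \ref{lem:curves} we can take $E=Y\times Z$.
\end{proof}

\begin{theorem}\label{thm:nonexist}
For the sink of Theorem \ref{thm:counter} and $m_0=\mathbf 1_E$, there is a map $b$ satisfying {\rm(H1)} and {\rm(H2)} for which no solution exists.
\end{theorem}

\begin{proof}
The set $E\cap\cB(0)$ lies in a time section of $\partial\cS$, so $m_0$ is an initial density. Put
\[
\zeta_\mu(t)=\int_0^tq_\mu(s)\,ds,\qquad b(\mu,x,t)=b_0(x-\zeta_\mu(t)\e_d,t)+q_\mu(t)\e_d.
\]
Then (H1) and (H2) hold. The flow is $\Phi^0_t+\zeta_\mu(t)\e_d$, where $\Phi^0$ is the flow of $b_0$. The trajectories of $\Phi^0$ from $E$ stay on or above the lid. Hence no agent of $E$ is in the sink at a time when $\zeta_\mu(t)>0$.

Suppose that $\mu$ is a solution. Then $q_\mu$ is the absorbed mass, so it is continuous and nondecreasing, with $q_\mu(0)=0$. Let $t_*$ be its largest zero. We have $\zeta_\mu>0$ on $]t_*,T]$, so no mass is absorbed there and $q_\mu(T)=0$. Thus $\zeta_\mu\equiv0$ and the flow is $\Phi^0$. But then all of $E$ is absorbed and $q_\mu(T)=|E|>0$, a contradiction.
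\end{proof}

\begin{remark}
If only (H1) is required, existence also fails for a smooth density, whether the agents are removed on touching $\cS$ or on entering its interior. Take a smooth initial density supported in $\{x_d>-1/2\}$, with $m_0(E)>0$. For $|\kappa|\le1/2$, the flow $\Phi_t^0+\kappa(t/T)\e_d$ is generated by a field $b^\kappa$, as above. Let $A(\kappa)\ge A^\circ(\kappa)$ be the masses which meet $\cS$ and its interior, respectively. Then $A(\kappa')\le A^\circ(\kappa)$ for $\kappa<\kappa'$, and $A^\circ(0)<c<A(0)$ for some $c$. Let $b(\mu,\cdot,\cdot)=b^\kappa$ with $\kappa=(q_\mu(T)-c)/(2\|m_0\|_1)$. For a solution, under either convention, $\kappa>0$ would give $q_\mu(T)<c$, $\kappa<0$ would give $q_\mu(T)>c$, and $\kappa=0$ would give $q_\mu(T)\ne c$. Each case contradicts the definition of $\kappa$.
\end{remark}

\section{On the uniqueness of the solution}\label{s:unique}

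\subsection{Sinks with an Osgood modulus}\label{ss:osgood}
Let $\Phi,\hat\Phi$ be the flows of two fields with constants $M,L$. For a closed interval $I$, let $D(I)$ be the set of $x\in\supp m_0$ such that exactly one of the two trajectories from $x$ meets $\cS$ during $I$.

\begin{lemma}\label{lem:D}
Let $\cS$ be of class $C^\omega$. There are $C,\eps_0>0$, depending only on $\cS,\omega,M,L,T$ and $\supp m_0$, with the following property. If $0<\eps\le\eps_0$ and $\|\Phi_t-\hat\Phi_t\|_\infty\le\eps$ for all $t\in I$, then
\[
|D(I)|\le C\Big(\omega(\eps)+|I|\,\frac{\omega(\eps)^2}{\eps}\Big).
\]
\end{lemma}

\begin{proof}
Choose $R>0$ such that every ball of radius $R$ in $\R^d\times[0,T]$ centred on $\partial\cS$ lies in one of the finitely many charts. Take $\eps_0>0$ and $0<c_1\le1/(8L)$ with $\eps_0+(M+1)c_1<R$. Split $I$ into at most $1+|I|\omega(\eps)/(c_1\eps)$ intervals $I'$ of length at most $c_1\eps/\omega(\eps)\le c_1$. The sets $D(I')$ cover $D(I)$.

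Let $x\in D(I')$. For some $t\in I'$ the segment joining $(\Phi_tx,t)$ to $(\hat\Phi_tx,t)$ meets $\partial\cS$. So both trajectories stay in one chart during $I'$. The minimum of $g$ over $I'$ is nonpositive along one of them and positive along the other. These minima differ by at most $\eps+\omega(\eps)\le2\omega(\eps)$, whence $|\gamma_{I'}(x)|\le2\omega(\eps)$. Lemma \ref{lem:line} and Fubini's theorem, applied in each chart, give $|D(I')|\le C\omega(\eps)$.
\end{proof}

The function $\omega(r)^2/r$ need not satisfy the Osgood condition when $\omega$ does, as $\omega(r)=r\log(1/r)$ shows. However, it comes with the factor $|I|$, which leads to an inequality of second order in time. A gain of this kind is familiar for the Vlasov--Poisson system, see \cite{Mi}.

\begin{theorem}\label{thm:unique}
Let $\cS$ be of class $C^\omega$ with $\int_0^1dr/\omega(r)=\infty$. Assume {\rm(H1)} and {\rm(H2)}, and let the initial density be bounded. Then there is exactly one solution.
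\end{theorem}

\begin{proof}
The divergence of the integral implies (A), so a solution exists by Theorem \ref{thm:exist}. For uniqueness we may assume that $\omega(r)/r\to\infty$ as $r\to0$. Otherwise, we replace $\omega$ by a larger modulus comparable to $r\log(1/r)$ near $0$.

Let $\mu,\hat\mu$ be two solutions, with flows $\Phi,\hat\Phi$. The function
\[
\eta(t)=\max_{s\le t}\|\Phi_s-\hat\Phi_s\|_\infty
\]
is continuous and nondecreasing, and $\eta(0)=0$. By \eqref{eq:push},
\begin{equation}\label{eq:W}
\cW(\mu(t),\hat\mu(t))\le\|m_0\|_1\eta(t)+\|m_0\|_\infty|D([0,t])|.
\end{equation}
Suppose that $\eta(T)>0$. For all large integers $p$ there is $r_p\le\min\{\eps_0,\eta(T)\}$, $r_p>0$, with $\omega(r_p)=2^pr_p$, and $r_p$ decreases to $0$. Let $T_p$ be the first time at which $\eta=r_p$.

Fix $p$ and put $\lambda=2^{p+1}$, so that $\omega(r)\le\lambda r$ for $r\ge r_{p+1}$. With $c\in\,]0,1]$ to be chosen, take a partition $T_{p+1}=s_0<\dots<s_n=T_p$ with steps at most $c/\lambda$ and
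\[
n\le1+\lambda(T_p-T_{p+1})/c.
\]
Set $\eta_i=\eta(s_i)$ and $\Sigma_i=\lambda\eta_0+\eta_1+\dots+\eta_i$. Let $t\le s_i$. We apply Lemma \ref{lem:D} to $[0,s_0]\cap[0,t]$ with $\eps=\eta_0$, and to $[s_{j-1},s_j]\cap[0,t]$ with $\eps=\eta_j$ for $1\le j\le i$. This gives
\[
|D([0,t])|\le C\lambda^2\eta_0+C\sum_{j=1}^i\Big(\lambda\eta_j+\frac c\lambda\,\lambda^2\eta_j\Big)\le2C\lambda\Sigma_i.
\]
Integrating the difference of the two differential equations over $[s_{i-1},s_i]$, and using (H2) and \eqref{eq:W}, we find
\[
\eta_i-\eta_{i-1}\le\frac c\lambda\Big(L\eta_i+\Lambda\max_{t\le s_i}\cW(\mu(t),\hat\mu(t))\Big)\le C_1c\,\Sigma_i,
\]
with $C_1$ independent of $c,p,i$. Choose $c$ with $C_1c\le1/2$. Since $\Sigma_i=\Sigma_{i-1}+\eta_i$ and $\eta_{i-1}\le\Sigma_{i-1}$, we get $\eta_i\le3\Sigma_{i-1}$, that is, $\Sigma_i\le4\Sigma_{i-1}$. Therefore $r_p\le\Sigma_n\le4^n\lambda r_{p+1}$.

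As $\omega(r)\ge2^pr$ for $r\le r_p$, it follows that
\[
\int_{r_{p+1}}^{r_p}\frac{dr}{\omega(r)}\le2^{-p}\log\frac{r_p}{r_{p+1}}\le2^{-p}(p+3)\log2+\frac{2\log4}{c}\,(T_p-T_{p+1}).
\]
The right-hand side is summable in $p$, contrary to the hypothesis on $\omega$. So $\eta(T)=0$ and $\mu=\hat\mu$.
\end{proof}

\subsection{Necessity of the Osgood condition}

\begin{theorem}\label{thm:nonunique}
Let $d\ge2$ and let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. There are a fixed compact sink of class $C^\omega$ and a bounded initial density for which the map
\[
b(\mu,x,t)=q_\mu(t)\,\e_1,
\]
which satisfies {\rm(H1)} and {\rm(H2)}, has a continuum of solutions for every $T>0$.
\end{theorem}

\begin{proof}
We first build a function which oscillates like $\omega$ at all scales, using a lacunary sequence of the type introduced by Oskolkov \cite{Os}. Multiply $\omega$ by a constant so that $\omega(1)=1/4$. Put $\omega_n=\omega(2^{-n})$ and $\lambda_n=2^n\omega_n$. Then $\omega_n$ decreases to $0$. The sequence $\lambda_n$ is nondecreasing by concavity, and unbounded because the integral converges.

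Let $k_0=0$, and let $k_{j+1}$ be the least $n>k_j$ such that $\omega_n\le\omega_{k_j}/2$ and $\lambda_n\ge2\lambda_{k_j}$. The function
\[
f(a)=\frac12+\sum_{j\ge0}\omega_{k_j}\cos(2\pi2^{k_j}a)
\]
has period $1$ and values in $[0,1]$. If $k_j\le n<k_{j+1}$ and $|h|\le2^{-n}$, then
\[
|f(a+h)-f(a)|\le2\pi2^{-n}\sum_{i\le j}\lambda_{k_i}+2\sum_{i>j}\omega_{k_i}\le(4\pi+4)\,\omega_n.
\]
So $f$ has modulus of continuity $C\omega$.

For $\zeta\ge0$ define the bounded, continuous, nondecreasing function
\[
A(\zeta)=\int_0^1\Big(\max_{[a,a+\zeta]}f-f(a)\Big)\,da.
\]
The function $f(\cdot+h)-f$ has mean zero, and its $L^1$ norm bounds each of its Fourier coefficients. Hence, for $0\le h\le\zeta$ and all $i$,
\[
A(\zeta)\ge\frac12\int_0^1|f(a+h)-f(a)|\,da\ge\frac12\,\omega_{k_i}\big|\sin(\pi2^{k_i}h)\big|.
\]
Let $k_j\le n\le m:=k_{j+1}-1$. By the minimality of $k_{j+1}$, one of the following holds.
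\begin{itemize}
\item $\omega_m>\omega_{k_j}/2$. Taking $i=j+1$ and $h=2^{-m-2}$, we get $A(2^{-n})\ge\omega_{m+1}/2\ge\omega_m/4\ge\omega_n/8$.
\item $\lambda_m<2\lambda_{k_j}$. Taking $i=j$ and $h=2^{-n-1}$, we get $A(2^{-n})\ge2^{-n}\lambda_{k_j}/2\ge\omega_n/4$.
\end{itemize}
It follows that $A\ge\omega/16$ on $[0,1]$, so $\int_0^1d\zeta/A(\zeta)<\infty$. Since $A(0)=0$, for each $t_0\in[0,T]$ the problem
\begin{equation}\label{eq:ode}
\zeta'=A(\zeta),\qquad\zeta(0)=0
\end{equation}
has a nondecreasing solution on $[0,T]$ which vanishes exactly on $[0,t_0]$.

Now regard $f$ as a function of $x_1$, take the sink $S_f$ of \eqref{eq:box}, and let $m_0$ be the indicator function of $[0,1]^d\setminus S_f$. Let $\zeta$ be one of these solutions, and let $\mu$ be the curve \eqref{eq:push} for the flow $x+\zeta(t)\e_1$. An agent $x\in[0,1]^d\setminus S_f$ is absorbed by time $t$ if and only if $x_d\le\max_{[x_1,x_1+\zeta(t)]}f$. For $\zeta(t)>1$ this follows from the periodicity of $f$ and from $F\le f$. So the absorbed mass is $A(\zeta(t))$, and $\mu\in\cX$. By \eqref{eq:ode} we have $q_\mu=\zeta'$, which means that $\psi(\mu)=\mu$. Different values of $t_0$ give different functions $q_\mu$, hence different solutions.
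\end{proof}

\section{Conclusion}

For the continuity equation with a sink, existence and uniqueness require different degrees of boundary regularity, both weaker than Lipschitz continuity. Under (H1), the H\"older threshold for existence is $1/2$, endpoint included, except for fixed planar sinks, where a continuous graph is enough. In the plane, therefore, moving sinks behave differently from fixed ones. Under (H1) and (H2) and for bounded densities, the threshold for uniqueness is the Osgood condition.

Two questions are left open. The field of Theorem \ref{thm:counter} is only shown to be of class $C^1$, and we do not know whether the exponent $1/2$ can be lowered for smoother fields. Also, we have treated a single level of the visiting problem. In the full model the absorbed agents reappear at another level through a source carried by $\partial\cS$, and the corresponding thresholds remain to be determined.

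\end{document}
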